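\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\lw}{\mathit{LW}}
\newcommand{\poa}{\mathit{POA}}
\newcommand{\bud}{\mathfrak{B}}

\title{\bfseries Exact Type-Dependent Liquid Welfare Guarantees for First-Price Autobidding with Independent Additive Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Autobidding agents range from value maximizers (type $0$) to utility maximizers (type $1$). Colini-Baldeschi et al.\ used smoothness to bound the liquid welfare price of anarchy (POA) of simultaneous first-price auctions across this range. With independent private values, however, smoothness is not tight. For utility maximizers it gives $e/(e-1)$, whereas Jin and Lu proved that the answer is $e^2/(e^2-1)$.

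We determine the Bayesian POA exactly for every closed set of types, for additive valuations that are independent across agents and return-on-investment constraints that hold in expectation. Without budgets, it depends only on the smallest and the largest type. For a common type $t$, it equals $e^2/(e^2-1)$ precisely when $t\ge 1-e^{-2}$, and follows an explicit curve up to $2$ as $t$ falls to $0$. For heterogeneous positive types, it is the value of a two-variable program involving one scalar differential equation. When value maximizers or budgets are allowed, the bound of Colini-Baldeschi et al.\ remains exact. Our main tool is a weighted generalization of the Jin--Lu theorem, in which each bidder's surplus and payment carry their own weights. It also yields the exact trade-off between surplus and revenue in the classical first-price auction.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation.}
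An autobidder takes part in many first-price auctions under a single return-on-investment (ROI) constraint. In the hybrid agent model, an agent of \emph{type} $t\in[0,1]$ maximizes value minus $t$ times spend, subject to spend not exceeding value. The intermediate types include a familiar advertiser. A profit maximizer who insists on $1/t$ units of value per unit spent is an agent of type $t$, once her values are multiplied by $t$.

How efficient are first-price auctions when such agents compete? Existing tight answers concern complete information. The standard model of auction theory instead gives agents independent private values, and there the sharp bounds lie beyond the reach of smoothness. We answer the question in that model.

\paragraph{State of the Art.}
\citet{Deng24} showed that the liquid welfare price of anarchy (POA) of mixed Nash equilibria is $2$ for value maximizers, and about $2.188$ when utility maximizers join them. \citet{CB25} extended these bounds to all types, budgets, fractionally subadditive valuations and coarse correlated equilibria. Their bound $P(t_{\max})$ depends on the largest type, and is tight when value maximizers are present. For a common type without budgets, they obtained a bound between $e/(e-1)$ and $2$.

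For unconstrained utility maximizers with independent values, the smoothness bound $e/(e-1)$ of \citet{ST13} was improved by \citet{HTW18}. \citet{JL23} then found the exact value $e^2/(e^2-1)\approx1.157$, and \citet{CJLT26} recently gave a short proof. Applied as a black box to autobidders, this theorem gives only $1.157/t_{\min}$, where $t_{\min}$ is the smallest type. At $t_{\min}=1/2$ this is already worse than smoothness. To our knowledge, the exact Bayesian POA without budgets was not known for any common type in $(0,1)$.

\begin{table}[t]
\centering\small
\begin{tabular}{lccl}
\toprule
\textbf{Agent Types}&\textbf{Budgets}&\textbf{Exact Bayesian POA}&\textbf{Statement}\\
\midrule
$t_{\min}>0$&no&$\rho(t_{\min},t_{\max})$&Thm.~\ref{thm:main}\\
$t_{\min}=t_{\max}=t\ge1-e^{-2}$&no&$e^2/(e^2-1)$&Thm.~\ref{thm:common}\\
$t_{\min}=t_{\max}=t\in(0,1-e^{-2})$&no&$1+(1-t)/(t\mu_t)$&Thm.~\ref{thm:common}\\
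\midrule
$t_{\min}=0$&no&$P(t_{\max})$&Thm.~\ref{thm:budget}\\
any&yes&$P(t_{\max})$&Thm.~\ref{thm:budget}\\
\bottomrule
\end{tabular}
\caption{Results for independent additive values and constraints in expectation. The function $\rho$ is defined in Section~\ref{sec:program}. The number $\mu_t$ solves $K(\mu_t)=-\ln(1-t)$, with $K$ and $P$ defined in Section~\ref{sec:prelim}.}
\label{tab:results}
\end{table}

\paragraph{Our Contributions.}
Throughout, valuations are additive and independent across agents, types are public, and constraints hold in expectation over all auctions.
\begin{enumerate}
\item We find the exact POA of Bayes--Nash equilibria for every closed set of positive types without budgets (Theorem~\ref{thm:main}). This is our main result. For a common type we solve the resulting program explicitly (Theorem~\ref{thm:common}).
\item We prove a weighted efficiency theorem for the single-item first-price auction (Theorem~\ref{thm:weighted}). The Jin--Lu theorem is the case in which all weights equal $1$. Another case shows that, for every $\mu\ge1$, surplus plus $\mu$ times revenue is at least $\mu(1-e^{-K(\mu)})$ times the optimal welfare, and that this constant is best possible (Corollary~\ref{cor:frontier}).
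\item To complete the picture, we show that $P(t_{\max})$ is the exact Bayesian POA when value maximizers or budgets are allowed (Theorem~\ref{thm:budget}). The upper bound here is that of \citet{CB25}, carried over to independent priors.
\end{enumerate}

\paragraph{Overview and Significance of Our Results.}
Table~\ref{tab:results} lists the results. The constants $1.157$, $2$ and $2.188$ turn out to be corner values of one function: $\rho(1,1)=e^2/(e^2-1)$, $\rho(t,t)\to2$ as $t\to0$, and $\rho(s,t)\to P(t)$ as $s\to0$.

There is also a sharp threshold. For a common type without budgets, ROI constraints leave the worst-case efficiency unchanged as long as $t\ge1-e^{-2}\approx0.865$, and make it strictly worse below that point. For every common type $t>0$, the exact value is strictly below the smoothness bound:
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
Common type $t$&$1/4$&$1/2$&$3/4$&$\ge1-e^{-2}$\\
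\midrule
Bound of \citet{CB25}&$1.863$&$1.693$&$1.582$&$1.582$\\
Exact Bayesian POA&$1.768$&$1.529$&$1.278$&$1.157$\\
\bottomrule
\end{tabular}
\end{center}
For heterogeneous types we do not have a closed form. As an illustration, numerical integration gives $\rho(1/2,1)\approx1.61$. No proof relies on numerical values.

\paragraph{Our Techniques.}
Lagrange multipliers turn each auction into a classical one with rescaled values. The scales differ between agents, so the highest rescaled value need not belong to the rightful winner. Moreover, a unit of surplus or payment contributes to welfare at a rate that depends on the agent.

Smoothness counts the revenue and the surplus of the rightful winner. To go further, one must also count the surplus of those who win in her place \citep{HTW18}. We give each bidder a \emph{potential} that depends on her weights, her value and a price level. We then raise the price level and track the largest potential. The bidder who holds it may change along the way, which lets the argument handle any number of types at once.

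From \citet{CJLT26} we take the device of conditioning on all bids lying below the current level, and of bounding the competition there by a bidder's own margin. Their proof follows the highest value, which suffices when all weights are equal. Our extremal auctions, with one bidder of fixed value facing many small bidders, generalize those of \citet{JL23}. A separation argument shows how to combine such auctions into a worst-case market.

\paragraph{Further Related Work.}
The study of autobidding equilibria goes back to \citet{ABM19}. \citet{LMP23} and \citet{LMZ24} analyze pure equilibria of first-price auctions. Rescaling values by multipliers is standard; see \citet{GLP21} for ROI constraints and \citet{BKK23} for Bayesian auctions with budgets. \citet{KST26} develop smoothness bounds with budgets for several formats and for subadditive valuations. \citet{Tri26} refine the classical bounds under competitive floors and near-independence.

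Both of our main assumptions matter. Already for type $1$, the POA returns to $e/(e-1)$ with correlated values \citep{Syr14} or with submodular valuations \citep{CKST16}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Simultaneous First-Price Auctions.}
There are $n$ agents and $m$ items. Agent $i$ privately learns a vector $(v_{ij})_{j}\in\mathbb R^m_{\ge0}$ and values a set of items by the sum of its entries. These $n$ vectors are independent and have finite means. The coordinates of a single vector may be dependent. A strategy maps an agent's vector and her private randomness to nonnegative bids. Each item goes to a highest bidder, who pays her bid. The tie-breaking rule of an item is part of the instance. It may be randomized and may depend on the bids for that item.

\paragraph{Hybrid Agent Model.}
Agent $i$ has a type $t_i\in[0,1]$ and a budget $\bud_i\in(0,\infty]$. Let $V_i$ be her expected value and $S_i$ her expected spend, with expectations over all values and all randomness. A strategy profile is an \emph{equilibrium} if each agent's strategy solves
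\[
\max\ V_i-t_iS_i\qquad\text{subject to}\qquad S_i\le V_i\quad\text{and}\quad S_i\le\bud_i .
\]
For deterministic values, these are the mixed Nash equilibria of \citet{CB25}.

\paragraph{Liquid Price of Anarchy.}
The liquid welfare is $\lw=\sum_i\min\{V_i,\bud_i\}$. Let $\opt$ be its supremum over all randomized allocation rules. Without budgets, $\opt=\sum_j\E\max_iv_{ij}$. For a nonempty closed set $T\subseteq[0,1]$, let $\poa(T)$ be the supremum of $\opt/\lw$ over all equilibria of all instances with types in $T$ and $\opt>0$. Let $\poa^\infty(T)$ be the same supremum over budget-free instances.

\paragraph{Standard Equilibria.}
A \emph{standard equilibrium} is a Bayes--Nash equilibrium of a single first-price auction among unconstrained utility maximizers. It consists of independent value--bid pairs $(w_i,b_i)$ with $\E w_i<\infty$. Almost surely, $b_i$ maximizes $(w_i-b)x_i(b)$, where $x_i(b)$ is the probability that $i$ wins with bid $b$.

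\begin{lemma}\label{lem:mult}
In an equilibrium, every agent with $V_i<\bud_i$ has a multiplier $\theta_i\in[t_i,1]$ such that her strategy maximizes $V_i-\theta_iS_i$ without constraints, and $\theta_i=t_i$ unless $S_i=V_i$. If there are no budgets and all types are positive, then for each item $j$ the scaled values $v_{ij}/\theta_i$ and the bids for $j$ form a standard equilibrium.
\end{lemma}

In a standard equilibrium, let $G_i$ be the distribution function of $b_i$. Put $G=\prod_iG_i$, $G_{-i}=\prod_{k\ne i}G_k$, $p=\max_ib_i$ and $\gamma=\inf\{b:G(b)>0\}$. The following facts are essentially due to \citet{JL23}.

\begin{lemma}\label{lem:reg}
Each $G_i$ is positive and locally Lipschitz on $(\gamma,\infty)$. On this interval put $h_i=G_i'/G_i$, $h=\sum_ih_i$, $h_{-i}=h-h_i$ and $\varphi_i(b)=b+1/h_{-i}(b)$. Almost surely:
\begin{enumerate}
\item[(a)] if $b_i>\gamma$, then $w_i=\varphi_i(b_i)$;
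\item[(b)] $(w_i-b)h_{-i}(b)\le1$ for almost every $b>\max\{\gamma,b_i\}$;
\item[(c)] if $p=\gamma$, then the winner's value is at least $\gamma$ and all other values are at most $\gamma$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\paragraph{The Functions $K$ and $P$.}
For $\mu\ge1$, let
\[
K(\mu)=\int_0^1\frac{du}{\mu-u+u^2/4}.
\]
This function decreases strictly from $K(1)=2$ to $0$, and $K(\mu)>1/\mu$. For $k>0$ we have $K(1+k^2)=\frac2k\arctan\frac{k}{1+2k^2}$.

Let $g(x)=-\ln(1-x)/x$, with $g(0)=1$, and let $t^\circ\approx0.797$ solve $g(t^\circ)=2$. The bound of \citet{CB25} is $P(t)=2$ for $t\le t^\circ$, and $P(t)=1+t/\omega$ for $t>t^\circ$. Here $\omega\in(0,t)$ solves $-\ln(1-\omega)=t+\omega$. We write $z_+=\max\{z,0\}$.

\section{Type-Dependent Potential Framework}\label{sec:framework}

We first study a single auction. Fix a \emph{base pair} $(\alpha_0,\beta_0)$ with $0<\alpha_0\le\beta_0$. A pair of weights $(\alpha,\beta)$ is \emph{admissible} if $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$. A bidder with these weights who has value $w$ and wins with bid $b$ generates the \emph{charge} $\alpha(w-b)+\beta b$.

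\subsection{Potentials}

\begin{definition}[Potential and Index]\label{def:pot}
For an admissible pair $(\alpha,\beta)$, let $y$ be the solution on $[0,1)$ of
\begin{equation}\label{eq:ode}
y'(x)=\beta-\alpha+\frac{\Gamma(x)_+}{1-x},\qquad y(0)=0,
\end{equation}
where
\[
\Gamma(x)=\alpha(1-x)+(\beta-\beta_0)x-\inf_{0<r\le1}\Big(\frac{y(x)_+}{r}+\alpha_0r(1-x)\Big).
\]
The \emph{potential} is $\psi(x)=\alpha(1-x)+\beta x-y(x)$, and the \emph{index} is $\Lambda(\alpha,\beta)=\lim_{x\uparrow1}\psi(x)$. We set $\psi(x)=\Lambda(\alpha,\beta)$ for $x\ge1$.
\end{definition}

The infimum equals $2\sqrt{\alpha_0(1-x)y}$ if $0\le y\le\alpha_0(1-x)$, and $y+\alpha_0(1-x)$ for larger $y$. The next two lemmas are proved in Appendix~\ref{app:framework}.

\begin{lemma}\label{lem:pot}
Equation \eqref{eq:ode} has a unique solution. It is nonnegative, and $y(x)/x$ is non-increasing. The potential is non-increasing and absolutely continuous, and $0\le\Lambda(\alpha,\beta)\le\beta_0$.
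\end{lemma}

Since $y\ge0$, on $[0,1)$ the definition can be rewritten as
\begin{equation}\label{eq:key}
-\psi'=\frac{\Gamma_+}{1-x},\qquad
\Gamma=\sup_{0<r\le1}\Big\{\psi-\beta_0x-\alpha_0r(1-x)-\Big(\frac1r-1\Big)y\Big\}.
\end{equation}

\begin{lemma}\label{lem:closed}
Let $H(z)=z-z^2/(4\alpha_0)$ for $z\le2\alpha_0$, and $H(z)=\alpha_0$ for larger $z$. For every $\alpha\ge\alpha_0$,
\[
\Lambda(\alpha,\beta_0)=\beta_0\big(1-e^{-\kappa(\alpha)}\big),\qquad
\kappa(\alpha)=\int_0^\alpha\frac{dz}{\beta_0-H(z)}\in(0,\infty].
\]
In particular, $\kappa(\alpha_0)=K(\beta_0/\alpha_0)$.
\end{lemma}

\subsection{Weighted Efficiency Theorem}

\begin{theorem}[Weighted Efficiency Theorem]\label{thm:weighted}
Consider a standard equilibrium in which bidder $i$ has expected surplus $U_i$ and expected payment $S_i$. For any admissible pairs $(\alpha_i,\beta_i)$,
\[
\sum_i\big(\alpha_iU_i+\beta_iS_i\big)\ \ge\ \E\Big[\max_i\Lambda(\alpha_i,\beta_i)\,w_i\Big].
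\]
\end{theorem}

\begin{proof}
Write $y_i,\psi_i,\Gamma_i,\Lambda_i$ for the objects of Definition~\ref{def:pot} associated with bidder $i$. Put
\[
c_i(w,b)=\alpha_i(w-b)+\beta_ib,\qquad \Psi_i(w,b)=w\,\psi_i(b/w),\qquad\Psi_i(0,b)=0 .
\]
Lemma~\ref{lem:pot} gives two facts.
\begin{enumerate}
\item[(F1)] $\Psi_i$ is non-decreasing in $w$, and non-increasing and absolutely continuous in $b$. For $w\le b$, we have $\Psi_i(w,b)=\Lambda_iw\le\beta_0b$.
\item[(F2)] For $w>b$, the difference $\Delta_i(w,b)=c_i(w,b)-\Psi_i(w,b)=w\,y_i(b/w)$ is nonnegative and non-decreasing in $w$.
\end{enumerate}
Let $C$ be the winner's charge and let $X(b)=\max_i\Psi_i(w_i,b)$. The claim is that $\E[C-X(\infty)]\ge0$. Both $C$ and $X(b)$ are nonnegative and at most a constant times $\max_iw_i$, which justifies the uses of Fubini's theorem below.

\medskip\noindent\textbf{Step 1: Decomposition by price level.}
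Since $p\ge\gamma$ almost surely,
\[
\E[C-X(\infty)]=\E[C-X(p)]+\int_\gamma^\infty\E\big[\mathbf 1\{p\le b\}(-X'(b))\big]\,db .
\]
On the event $p=\gamma$ we have $C\ge X(p)$. Indeed, by Lemma~\ref{lem:reg}(c), $C\ge\beta_0\gamma$, which bounds the potential of every bidder with value at most $\gamma$ by (F1). The only other possible bidder is the winner, to whom (F2) applies.

Above $\gamma$, ties have probability zero. Bidder $i$ bids $b$ with density $h_i(b)G_i(b)$ and then has value $\varphi_i(b)$. If she wins, $C-X(p)$ equals
\[
D_i(b)=c_i(\varphi_i(b),b)-\max\Big\{\Psi_i(\varphi_i(b),b),\ \max_{k\ne i}\Psi_k(w_k,b)\Big\}.
\]
This quantity does not involve $(w_i,b_i)$. By independence,
\[
G_i(b)\,\E\big[\mathbf 1\{\textstyle\max_{k\ne i}b_k\le b\}D_i(b)\big]=\E\big[\mathbf 1\{p\le b\}D_i(b)\big].
\]
Consequently,
\[
\E[C-X(\infty)]\ge\int_\gamma^\infty\E\big[\mathbf 1\{p\le b\}Z(b)\big]\,db,\qquad
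Z(b)=-X'(b)+\sum_{i:\,h_i(b)>0}h_i(b)D_i(b).
\]

\medskip\noindent\textbf{Step 2: The integrand is nonnegative.}
Fix an outcome and a level $b>p$, outside a null set. Let $k$ attain the maximum in $X(b)$. Then $-X'(b)=-\partial_b\Psi_k(w_k,b)\ge0$. If $h=0$ we are done, so assume $h>0$ and put
\[
\delta=X(b)-\beta_0b-\alpha_0/h .
\]
If $h_k>0$, then $\varphi_k(b)\ge w_k$ by Lemma~\ref{lem:reg}(b). By (F1), $D_k=\Delta_k(\varphi_k(b),b)\ge0$. For $i\ne k$ with $h_i>0$, admissibility and $\varphi_i(b)-b\ge1/h$ give
\[
D_i=\min\big\{\Delta_i(\varphi_i(b),b),\ c_i(\varphi_i(b),b)-X(b)\big\}\ge\min\{0,-\delta\}.
\]
Hence $Z\ge0$ if $\delta\le0$.

Suppose that $\delta>0$. Then $X(b)>\beta_0b$, so $w_k>b$ by (F1). Rescaling all values and bids leaves $Z$ unchanged, so we may assume $w_k=1$ and $b<1$. By (F2), $h_kD_k\ge h_ky_k(b)$. Thus
\[
Z\ge-\psi_k'(b)+h_ky_k(b)-h_{-k}\delta .
\]
Choose $r=\min\{1,1/(h(1-b))\}$. Lemma~\ref{lem:reg}(b) and the choice of $r$ give
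\[
h_{-k}\le\frac1{1-b},\qquad h_k\ge\frac{1/r-1}{1-b},\qquad\delta\le\psi_k(b)-\beta_0b-\alpha_0r(1-b).
\]
By \eqref{eq:key}, it follows that $h_{-k}\delta-h_ky_k(b)\le\Gamma_k(b)/(1-b)\le-\psi_k'(b)$. So $Z\ge0$.
\end{proof}

\subsection{Extremal Auctions}

\begin{definition}[Crowd Auction]
Let $\bar x\in(0,1)$ and $N\ge1$. Let $r:(0,\bar x]\to(0,1]$ be continuous and non-decreasing, with $1/r$ integrable. A \emph{leader} and $N$ \emph{followers} bid independently in $[0,\bar x]$. On $(0,\bar x]$, their bid distributions have logarithmic derivatives
\[
\frac{1/r(x)-1+1/N}{1-x}\quad\text{(leader)},\qquad\frac1{N(1-x)}\quad\text{(each follower)},
\]
and the remaining mass is at $0$. The leader has value $1$ and wins ties. A follower has value $0$ when she bids $0$, and value $\varphi(x)=x+r(x)(1-x)$ when she bids $x>0$.
\end{definition}

Every crowd auction is a standard equilibrium. The leader wins with probability $(1-\bar x)/(1-x)$ when bidding $x\in[0,\bar x]$, so she is indifferent among these bids. A follower faces a highest competing bid whose distribution has logarithmic derivative $1/(\varphi(x)-x)$. At value $w$, the derivative of her payoff therefore has the sign of $w-\varphi(x)$. As $\varphi=1-(1-r)(1-x)$ is non-decreasing, the bid $x$ is optimal for the value $\varphi(x)$. Bidding $0$ gives a follower nothing, and nobody gains by bidding above $\bar x$.

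\begin{lemma}\label{lem:tight}
Let $(\alpha,\beta)$ be admissible with $\beta\ge\alpha$, and let $\varepsilon>0$. Give the leader the weights $(\alpha,\beta)$ and the followers the base pair. Some crowd auction with $\bar x\le\Lambda(\alpha,\beta)/\beta_0$ has expected charge at most $\Lambda(\alpha,\beta)+\varepsilon$.
\end{lemma}

\begin{proof}
We have $y'(0)=\beta>0$ and $y'\ge\beta-\alpha\ge0$. Hence the minimizer
\[
r(x)=\min\Big\{1,\sqrt{y(x)/(\alpha_0(1-x))}\Big\}
\]
in Definition~\ref{def:pot} is non-decreasing, and $1/r$ is integrable. Since $\Gamma(0)=\alpha>0$, there is a maximal interval $[0,x^*)\subseteq[0,1)$ on which $\Gamma>0$.

If $x^*<1$, continue $\psi$ as a constant beyond $x^*$. Then $y$ is non-decreasing, and each expression under the supremum in \eqref{eq:key} is non-increasing in $x$, because $\alpha_0\le\beta_0$. So $\Gamma$ stays nonpositive, and this continuation is the solution. In all cases, $\psi(x)\to\Lambda(\alpha,\beta)$ as $x\uparrow x^*$. On $[0,x^*)$ we have $0<\Gamma\le\psi-\beta_0x$, so $x^*\le\Lambda(\alpha,\beta)/\beta_0$.

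Choose $\bar x\in(0,x^*)$ with $\psi(\bar x)<\Lambda(\alpha,\beta)+\varepsilon$. As $N\to\infty$, the distribution of the winning bid tends to the function $G$ with $G(\bar x)=1$ and $G'/G=1/(r(1-x))$. By dominated convergence, the expected charge tends to
\[
\alpha G(0)+\int_0^{\bar x}\frac{G}{1-x}\Big[\Big(\frac1r-1\Big)\big(\alpha(1-x)+\beta x\big)+\alpha_0r(1-x)+\beta_0x\Big]dx .
\]
By \eqref{eq:key} and the optimality of $r$, the integrand is $(G\psi)'$. Since $\psi(0)=\alpha$, the limit is $\psi(\bar x)$.
\end{proof}

\begin{corollary}\label{cor:mono}
The ratio $\Lambda(a,a)/a$ is non-increasing for $a\ge\beta_0$.
\end{corollary}

\begin{proof}
Let $a\le a'$, and take the auction of Lemma~\ref{lem:tight} for $(a,a)$. Raising the leader's weights to $(a',a')$ multiplies the expected charge by at most $a'/a$. By Theorem~\ref{thm:weighted}, the result is at least $\Lambda(a',a')$. Let $\varepsilon\to0$.
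\end{proof}

Giving every bidder the base pair $(1,\mu)$ yields the following statement. Its case $\mu=1$ is the theorem of \citet{JL23}. The corresponding smoothness bound has $1/\mu$ in place of $K(\mu)$.

\begin{corollary}\label{cor:frontier}
For every $\mu\ge1$, every standard equilibrium satisfies
\[
\sum_iU_i+\mu\sum_iS_i\ge\mu\big(1-e^{-K(\mu)}\big)\,\E\max_iw_i ,
\]
and the constant cannot be increased.
\end{corollary}

\subsection{POA-Revealing Program}\label{sec:program}

For $0<s\le t\le1$, we define $\rho(s,t)$ by a program in the base pair.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
\begin{align}
\rho(s,t)=\inf_{0<\alpha_0\le\beta_0}\quad&\rho=\beta_0+\frac{1-s}{s}\,\alpha_0\notag\\
\text{subject to}\quad&\beta_0\ge1,\label{c1}\\
&\beta_0\big(1-e^{-K(\beta_0/\alpha_0)}\big)\ge s,\label{c2}\\
&\Lambda(\rho t,\rho t)\ge t\quad\text{if }\rho t\ge\beta_0.\label{c3}
\end{align}}}

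\medskip\noindent
Each constraint corresponds to one kind of inefficient auction. In \eqref{c1}, an agent is shut out by her ROI constraint. In \eqref{c2}, agents of the smallest type compete with each other. In \eqref{c3}, they compete with one agent of the largest type.

\section{Liquid Welfare Guarantees}

\subsection{Budget-Free Instances and Heterogeneous Types}

\begin{theorem}\label{thm:main}
Let $T\subseteq[0,1]$ be closed, with $s=\min T>0$ and $t=\max T$. Then $\poa^\infty(T)=\rho(s,t)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix a feasible base pair with objective $\rho$, an equilibrium, and $\varepsilon>0$. Take the multipliers $\theta_i\in[s,1]$ of Lemma~\ref{lem:mult}. The total scaled surplus of agent $i$ is $U_i=V_i/\theta_i-S_i$. We choose admissible weights such that
\begin{equation}\label{eq:goal}
\alpha_iU_i+\beta_iS_i\le\rho V_i\qquad\text{and}\qquad\Lambda(\alpha_i,\beta_i)\ge(1-\varepsilon)\theta_i .
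\end{equation}
Applying Theorem~\ref{thm:weighted} to every item and summing then gives $\rho\,\lw\ge(1-\varepsilon)\opt$, as required. We drop the index $i$.

\medskip\noindent\textbf{Case 1:} $S<V$ and $\rho\theta\ge\beta_0$. Here $\theta$ is the agent's type, so $\theta\le t$. Take $\alpha=\beta=\rho\theta$. Then $\alpha U+\beta S=\rho V$. Corollary~\ref{cor:mono} and \eqref{c3} give $\Lambda(\rho\theta,\rho\theta)\ge(\theta/t)\Lambda(\rho t,\rho t)\ge\theta$.

\medskip\noindent\textbf{Case 2:} $\theta<1$, and $S=V$ or $\rho\theta<\beta_0$. Take $\beta=\beta_0$ and
\[
\alpha=\frac{\theta(\rho-\beta_0)}{1-\theta}=\frac{\theta(1-s)}{s(1-\theta)}\,\alpha_0\ge\alpha_0 .
\]
Then $\alpha U+\beta S=\rho V+(\alpha-\beta_0)(V-S)$. This is at most $\rho V$, because $\rho\theta<\beta_0$ implies $\alpha<\beta_0$.

As $H$ is non-decreasing, so is $\kappa(\alpha)/\alpha$. Together with \eqref{c2}, this gives
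\[
\kappa(\alpha)\ge\frac{\alpha}{\alpha_0}\kappa(\alpha_0)\ge\frac{\theta(1-s)}{s(1-\theta)}\Big(-\ln\Big(1-\frac s{\beta_0}\Big)\Big)\ge-\ln\Big(1-\frac\theta{\beta_0}\Big).
\]
For the last step, note that
\[
\frac{1-x}{x}\Big(-\ln\Big(1-\frac x{\beta_0}\Big)\Big)=(1-x)\sum_{k\ge0}\frac{x^k}{(k+1)\beta_0^{k+1}}
\]
is non-increasing on $(0,1)$, since the coefficients of the series decrease by \eqref{c1}. Lemma~\ref{lem:closed} now yields $\Lambda(\alpha,\beta_0)\ge\theta$.

\medskip\noindent\textbf{Case 3:} $\theta=1$ and $S=V$. As $\rho\ge\beta_0$, this is the only remaining case. Here $U=0$, so $\beta=\beta_0$ satisfies the first part of \eqref{eq:goal} for every $\alpha$. Since $\kappa(\alpha)\ge\alpha/\beta_0$ and $\beta_0\ge1$, a large $\alpha$ satisfies the second part.
\end{proof}

\begin{proof}[Proof of the lower bound]
Assume that $\rho^*=\poa^\infty(T)$ is finite. We construct a feasible base pair with objective $\rho^*$.

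A \emph{block} is a single auction with prescribed strategies, of one of the four kinds below. Its participants are \emph{pooled}, except possibly for one \emph{outsider}. A pooled participant has type $s$, and her true value is $s$ times her scaled value.
\begin{enumerate}
\item[(B0)] One pooled participant has scaled value $1$ and bids $0$.
\item[(B1)] One pooled participant has scaled value $1$. An outsider has type $s$ and true value $1$. Both bid $1$, and the outsider loses the tie.
\item[(B2)] A crowd auction in scaled values, with all participants pooled.
\item[(B3)] A crowd auction in scaled values with $\bar x\le t$. The followers are pooled, and the leader is an outsider of type $t$ and true value $t$.
\end{enumerate}
For a block, let $O$ and $L$ be its expected optimal and realized welfare in true values. Let $Y$ be the total expected true value won by its pooled participants minus their total expected payment.

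We claim that every finite list of blocks, with repetitions allowed, satisfies
\begin{equation}\label{eq:list}
\textstyle\sum Y\ge0\quad\Longrightarrow\quad\sum O\le\rho^*\sum L .
\end{equation}
Take $n$ agents of type $s$, with $n$ at least the size of each block. Create $n$ independent copies of each block, and rotate these agents through the pooled roles. Each copy that needs an outsider gets a new one. An agent without a role in an auction has value $0$ there, bids $0$, and loses ties to all participants.

Each of the $n$ agents plays each pooled role once, so her value minus spend is $\sum Y\ge0$. She also maximizes $V-sS$ without constraints. An outsider in (B3) maximizes $V-tS$ without constraints and never bids above her value. An outsider in (B1) cannot obtain any value without violating her ROI constraint. So this is an equilibrium, which proves \eqref{eq:list}.

By \eqref{eq:list} and rational approximation, the convex cone generated by the points $(O-\rho^*L,\,Y)$ misses the open positive quadrant. Separate these two sets by a line. Since (B0) has $Y>0$, the coefficient of the first coordinate is positive. Hence there is a $\xi\ge0$ with
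\begin{equation}\label{eq:dual}
O\le\rho^*L-\xi Y\qquad\text{for every block.}
\end{equation}
Block (B0) gives $\rho^*-\xi\ge1$. Set $\alpha_0=s(\rho^*-\xi)$ and $\beta_0=\alpha_0+\xi$. Then $0<\alpha_0\le\beta_0$, and the objective of this pair is $\rho^*$.

A pooled winner with scaled value $w$ and bid $b$ contributes
\[
\rho^*sw-\xi(sw-b)=\alpha_0(w-b)+\beta_0b
\]
to the right-hand side of \eqref{eq:dual}. A winning outsider in (B3) contributes $\rho^*t$. So this right-hand side is the expected charge, with the base pair for pooled participants and $(\rho^*t,\rho^*t)$ for that outsider.

Block (B1) now gives \eqref{c1}. Blocks (B2) have $O\ge s$, so Lemmas~\ref{lem:tight} and~\ref{lem:closed} give \eqref{c2}. Finally, suppose that $\rho^*t\ge\beta_0$ and $\Lambda(\rho^*t,\rho^*t)<t$. Lemma~\ref{lem:tight} supplies a crowd auction with $\bar x<t$ and expected charge below $t$. It is a block (B3) with $O\ge t$, contradicting \eqref{eq:dual}. Thus \eqref{c3} holds, and $\rho(s,t)\le\rho^*$.
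\end{proof}

\subsection{Budget-Free Instances and a Common Type}

\begin{theorem}\label{thm:common}
For $t\in(0,1-e^{-2})$, let $\mu_t>1$ solve $K(\mu_t)=-\ln(1-t)$. Then
\[
\poa^\infty(\{t\})=\begin{cases}\dfrac{e^2}{e^2-1},&t\in[1-e^{-2},1],\\[2ex]1+\dfrac{1-t}{t\mu_t},&t\in(0,1-e^{-2}).\end{cases}
\]
This function is continuous, is strictly decreasing on $(0,1-e^{-2}]$, and tends to $2$ as $t\to0$.
\end{theorem}

\begin{proof}
For $s=t$ we have $\rho t=t\beta_0+(1-t)\alpha_0\le\beta_0$. If equality holds, Lemma~\ref{lem:closed} gives $\Lambda(\beta_0,\beta_0)\ge\Lambda(\alpha_0,\beta_0)$. So \eqref{c3} follows from \eqref{c2}.

Put $\mu=\beta_0/\alpha_0\ge1$ and $q=1-e^{-K(\mu)}$. For given $\mu$, the best choice is $\beta_0=\max\{1,t/q\}$. Where $q\ge t$, the objective is $1+(1-t)/(t\mu)$, which is non-increasing in $\mu$. Where $q\le t$, it is $(t\mu+1-t)/(\mu q)$. Since $-K'(\mu)\ge1/\mu^2$, the logarithmic derivative of this expression is
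\[
-K'(\mu)\frac{1-q}{q}-\frac{1-t}{\mu(t\mu+1-t)}\ge\frac{1-t}{t\mu^2}-\frac{1-t}{t\mu^2}=0 .
\]
As $q$ decreases from $1-e^{-2}$, the minimum is at $\mu=1$ if $t\ge1-e^{-2}$, and at $\mu_t$ otherwise. Theorem~\ref{thm:main} gives the formula, whose two branches agree at the threshold.

The second branch equals $1+1/\big(\mu(e^{K(\mu)}-1)\big)$ at $\mu=\mu_t$. By Cauchy--Schwarz, $-K'\ge K^2$. So the logarithmic derivative of $\mu(e^K-1)$ is at most $1/\mu-K^2/(1-e^{-K})<1/\mu-K<0$. Since $\mu_t$ decreases in $t$, this proves monotonicity. The limit follows from $\mu K(\mu)\to1$.
\end{proof}

For $0<t<1-1/e$, the bound of \citet{CB25} is $1+(1-t)g(t)$, and our value is smaller because $K(\mu)>1/\mu$. For larger $t$, their bound is $e/(e-1)$, and our value is smaller because $\mu_t>1$.

\subsection{Value Maximizers and Budgets}

\begin{theorem}\label{thm:budget}
Let $T\subseteq[0,1]$ be closed with $t=\max T$. Then $\poa(T)=P(t)$. If $0\in T$, then also $\poa^\infty(T)=P(t)$. Moreover, $\lim_{s\to0}\rho(s,t)=P(t)$ for every $t>0$.
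\end{theorem}

\begin{proof}
\emph{Upper bound.} We use the deviations of \citet{ST13} and \citet{CB25}. Fix $\nu>1$ and an equilibrium, and let $R_j$ be the expected price of item $j$. Consider an agent with $V_i<\bud_i$, and put $g_i=g(\theta_i/\nu)$. Let her bid $z\in[0,v_{ij}/\nu]$ on each item $j$ with density $\nu/(g_i(v_{ij}-\theta_iz))$, or bid $0$ if $v_{ij}=0$. Against a highest competing bid $p$, her value minus $\theta_i$ times spend on this item is $(v_{ij}-\nu p)_+/g_i$. Lemma~\ref{lem:mult}, independence and Jensen's inequality give
\[
g_i(V_i-\theta_iS_i)\ge\E\sum_j(v_{ij}-\nu R_j)_+ .
\]
Under any allocation rule, her expected value is therefore at most $g_i(V_i-\theta_iS_i)$ plus $\nu$ times the expected sum of $R_j$ over the items she receives. Since $\sum_jR_j=\sum_iS_i$,
\[
\opt\le\sum_{i:\,V_i<\bud_i}\big(g_i(V_i-\theta_iS_i)+\nu S_i\big)+\sum_{i:\,V_i\ge\bud_i}(1+\nu)\bud_i .
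\]
A term of the first sum is affine in $S_i\in[0,V_i]$. At $S_i=V_i$ it is at most $(1+\nu)V_i$, since $(1-\theta_i)g_i\le1$. If the actual spend is below $V_i$, then $\theta_i\le t$, and the value at $S_i=0$ is at most $g(t/\nu)V_i$. Hence $\opt\le\max\{1+\nu,g(t/\nu)\}\,\lw$. Let $\nu\downarrow1$ if $t\le t^\circ$, and take $\nu=t/\omega$ otherwise. This gives $P(t)$.

\emph{Lower bounds.} \citet{CB25} give additive instances with deterministic values and mixed Nash equilibria of ratio $P(t)$ for the types $\{0,t\}$ without budgets. They also give instances of ratio $2$ for any types with budgets. It remains to treat budgets when $t>t^\circ$.

Take the crowd auction with $r\equiv1$ and $\bar x=\omega$. Give all participants type $t$, and multiply their values by $t$. Set each follower's budget equal to her expected payment. Also give her a private item worth this amount, which she wins with bid $0$. Everyone plays an unconstrained best response, and all constraints hold because $\omega<t$.

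As $N\to\infty$, the leader wins with probability tending to $a=1-\omega$, and the followers' total payment tends to $\pi=1-a+a\ln a=\omega(t+\omega)-t$. The optimum can give the contested item to the leader and the private items to the followers. The limiting ratio is thus at least
\[
\frac{t+\pi}{ta+\pi}=\frac{\omega(t+\omega)}{\omega^2}=P(t).
\]

\emph{The limit.} The upper bound gives $\rho(s,t)\le P(t)$. For the converse we use \eqref{eq:list}. One block (B1) with $\lceil1/s\rceil$ blocks (B0) has ratio tending to $2$ as $s\to0$. If $t>t^\circ$, use the crowd auction above as a block (B3), and add just enough blocks (B0) to cover the followers' payments. As $s\to0$ and then $N\to\infty$, the ratio tends to $(t+\pi)/(ta+\pi)$.
\end{proof}

\appendix
\section{Missing Material of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The pairs $(V,S)$ that agent $i$ can attain with finite spend form a convex set. No such pair has both $V-t_iS>V_i-t_iS_i$ and $V-S>0$. Otherwise, mixing it with small probability into her strategy would be a feasible improvement, since $S_i\le V_i<\bud_i$. By separation, there is a $\lambda\in[0,1]$ such that every attainable pair satisfies
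\[
(1-\lambda)\big(V-t_iS-(V_i-t_iS_i)\big)+\lambda(V-S)\le0 .
\]
Substituting $(V_i,S_i)$ gives $\lambda(V_i-S_i)=0$. So $\theta_i=(1-\lambda)t_i+\lambda$ has the stated properties.

The objective $V/\theta_i-S$ is a sum over items and an expectation over the agent's own values. Each of her bids is therefore almost surely optimal for the corresponding scaled value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Call $(w,b)$ \emph{optimal} for $i$ if $b$ maximizes her payoff at value $w$. Comparing with the bid $0$ and with bids just above $z$ shows that an optimal pair satisfies
\begin{equation}\label{eq:br}
(w-b)x_i(b)\ge(w-z)_+G_{-i}(z)\qquad\text{for all }z\ge0 .
\end{equation}
If $b\ge c>z>\gamma$, then $x_i(b)>0$, so $w\ge b$ and $w-b\ge(c-z)G(z)$. Thus the margins of optimal bids are bounded away from $0$ whenever the bids are bounded away from $\gamma$.

\emph{No atoms above $\gamma$.} Suppose that $b_i$ has an atom at $b>\gamma$. If another bidder also has an atom there, then one of the two, say $k$, has $x_k(b)<G_{-k}(b)$. This contradicts \eqref{eq:br} with $z=b$. Otherwise, for each $k\ne i$, the function $G_{-k}$ jumps at $b$ by some $J>0$. By \eqref{eq:br}, an optimal bid of $k$ in $(b-\varepsilon,b)$ has margin at most $\varepsilon(1+1/J)$, which is impossible for small $\varepsilon$. Then $i$ can lower her bid without winning less often, a contradiction. So all $G_i$ are continuous on $(\gamma,\infty)$, and $x_i=G_{-i}$ there.

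\emph{Convexity.} We show that $f=1/G$ and $f_i=1/G_{-i}$ are convex on $(\gamma,\infty)$. Fix $b>\gamma$, and let $A$ be the set of bidders whose bid distribution has $b$ in its support. For $i\in A$, take limits in \eqref{eq:br} along optimal pairs whose bids tend to $b$. The margin bound yields a finite $d_i\ge0$ with
\begin{equation}\label{eq:support}
f_i(z)\ge f_i(b)\big(1-d_i(z-b)\big)\qquad\text{for all }z>\gamma .
\end{equation}
If $A$ is empty, $f$ is constant near $b$. The case $|A|=1$ is impossible, as that bidder would lower her bids. If $|A|\ge2$, multiplying the inequalities \eqref{eq:support} gives, for $z$ near $b$,
\[
\frac{f(z)}{f(b)}\ge\ell(z):=\prod_{i\in A}\big(1-d_i(z-b)\big)^{1/(|A|-1)} .
\]
With $d=\sum_{i\in A}d_i/(|A|-1)$, we have $\ell'(b)=-d$ and $\ell''(b)=d^2-\sum_{i\in A}d_i^2/(|A|-1)$. If all $d_i\le d$, then $\ell''(b)\ge0$. If some $d_k>d$, then for $z<b$ we also have $f(z)/f(b)\ge f_k(z)/f_k(b)\ge1-d_k(z-b)$. In that case, any slope strictly between $-d_k$ and $-d$ supports $f/f(b)$ near $b$.

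In every case, $f(z)\ge f(b)+c(z-b)-o((z-b)^2)$ for some $c$. A continuous function with this property at every point is convex. Otherwise, for small $\varepsilon>0$, the function $f(z)+\varepsilon z^2$ minus one of its chords would have an interior maximum, although its small second differences are positive there. Each $f_i$ has the same property: by \eqref{eq:support} on the support of $b_i$, and because $f_i$ is locally a multiple of $f$ elsewhere. So $f$ and the $f_i$ are convex, and $G_i=f_i/f$ is locally Lipschitz.

\emph{The three claims.} Almost surely, a bid $b_i>\gamma$ is a point where all $G_k$ are differentiable. The first-order condition gives (a).

For (b) and (c), consider a bidder with $w_i>\gamma$. Her payoff $u$ is positive by \eqref{eq:br}, so $G_{-i}(b_i)>0$. Almost surely $G_i(b_i)>0$ as well, and hence $b_i\ge\gamma$. Taking $z=b_i$ in \eqref{eq:br} gives $x_i(b_i)=G_{-i}(b_i)$. Thus she almost surely wins whenever nobody bids more than she does. Together with the fact that winners almost surely bid at most their value, this proves (c).

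Finally, the line $(w_i-z)/u$ supports $f_i$ at $b_i$, and $f_i$ is convex on $[b_i,\infty)$. So $f_i'(b)\ge-1/u$ for almost every $b>b_i$. For $b<w_i$, this gives $(w_i-b)h_{-i}(b)\le(w_i-b)G_{-i}(b)/u\le1$. For $b\ge w_i$, claim (b) is trivial.
\end{proof}

\section{Missing Material of Section~\ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
For $0\le x<w$, let
\[
F_w(x,y)=\max\Big\{\beta-\alpha,\ \beta-\inf_{0<r\le1}\Big(\frac{y_+/r-(\beta-\beta_0)x}{w-x}+\alpha_0r\Big)\Big\}.
\]
Equation \eqref{eq:ode} reads $y'=F_1(x,y)$. The function $F_w$ is continuous, non-increasing in $y$, and bounded while $x$ stays in a compact subset of $[0,w)$. So a solution exists on $[0,w)$. Moreover, a $C^1$ function $z$ with $z(0)=0$ and $z'\le F_w(x,z)$ lies below every solution starting at $0$, because their difference cannot increase while it is positive. This comparison principle also gives uniqueness.

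For $z(x)=(\beta-\beta_0)x$, the choice $r=1$ gives $F_1(x,z)\ge\beta-\alpha_0\ge z'$. Hence $y(x)\ge(\beta-\beta_0)x\ge0$. Along $y$, the numerator in $F_w$ is therefore nonnegative, so $y'=F_1(x,y)\le F_w(x,y)$ for $w\ge1$. The solution for $F_w$ is $w\,y(x/w)$. By comparison, $y(x)\le w\,y(x/w)$, which says that $y(x)/x$ is non-increasing.

By \eqref{eq:key}, $0\le-\psi'\le\psi_+/(1-x)$. So $\psi$ is non-increasing and $\psi(x)\ge\alpha(1-x)$. In particular $\Lambda(\alpha,\beta)\ge0$, and the extension of $\psi$ is absolutely continuous. Taking $r=1$ in \eqref{eq:key} gives $-\psi'\ge(\psi-\beta_0)/(1-x)$. Since $\psi$ is bounded, this forces $\Lambda(\alpha,\beta)\le\beta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Put $q=y/(1-x)$ and $z=\inf_{0<r\le1}(q/r+\alpha_0r)$. Then $z-q=H(z)$ and $\Gamma=(1-x)(\alpha-z)$. Equation \eqref{eq:ode} becomes
\[
(1-x)q'=\beta_0+q-\min\{\alpha,z\}\ge\beta_0-H(z)\ge0 .
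\]
So $z$ is non-decreasing, and $\psi$ is constant once $z$ reaches $\alpha$.

Until then, $(1-x)q'=\beta_0-H(z)$. The right-hand side is positive at the start and is a locally Lipschitz function of $q>0$, so it does not vanish at any $x<1$. The positive quantity $R=(1-x)(\beta_0-H(z))$ satisfies
\[
R'=-(1-x)z'=-\frac{R\,z'}{\beta_0-H(z)},\qquad R(0)=\beta_0 .
\]
Therefore $R=\beta_0e^{-\kappa(z)}$. Direct substitution gives $\psi=\beta_0-R+(1-x)(\alpha-z)$.

If $z$ reaches $\alpha$ at some $x<1$, the formula follows. Otherwise $R\to0$ as $x\to1$. Then $\kappa(\alpha)=\infty$ and $\psi\to\beta_0$, so the formula holds again. The substitution $z=\alpha_0u$ gives $\kappa(\alpha_0)=K(\beta_0/\alpha_0)$.
\end{proof}

\end{document}
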